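# Short Proofs of Optimality for Folding Relaxations of Conic and Trigonometric Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

Gomez Abejon showed that the complement and the surface of the three-dimensional Lorentz cone, one turn of the helix, and the cosine on $[0,2\pi]$ have disjunctive relaxations of size logarithmic in the inverse error. He also showed that the cone relaxations are the most accurate ones with a given number of two-term disjunctions, and that the size for the cosine is optimal up to a constant factor. We give shorter proofs of these results for the same formulations. Validity and accuracy both follow from solving the folding recursion backwards. Exact optimality for the cone follows by adding arc lengths, and optimality for the cosine follows from the midpoint of one chord. As a by-product, the least error of a relaxation of the cosine on $[0,2\pi]$ with $v$ such disjunctions is $\Theta(4^{-v})$.

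# Chapter 1: Introduction

## 1.1 Literature Review

### 1.1.1 Folding Relaxations

Ben-Tal and Nemirovski [3] used rotations and folds to approximate the Lorentz cone by a linear program of logarithmic size. Kaibel and Pashkovich [6] placed this construction in a general theory of reflections. Dong and Luo [4] turned the folds into disjunctions to relax a section of the cone surface, and analyzed them in polar coordinates. Related formulations are given by Beach, Hildebrand and Huchette [2] for the parabola, and by Tang et al. [8] for optimal power flow.

The formulations studied here come from the thesis of Gomez Abejon [5], which also carries an angle variable through the folds. Its main result is that these formulations have logarithmic size and that this size is optimal. It consists of two upper bounds [5, Theorems 3.2 and 3.5] and two lower bounds [5, Theorems 3.3 and 3.6].

### 1.1.2 Lower Bounds

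The thesis is the only source we know for the exact lower bound for the cone. Its proof argues by contradiction. It compares two configurations of $2^v$ points on a circle, deduces that nearby points share a unique polyhedral piece, and propagates this around the circle. For the cosine, it builds a sine relaxation, combines the two into a circle relaxation with $3v+1$ disjunctions, applies the cone bound and takes a limit.

We replace these arguments with two familiar ideas. One is covering a sphere by caps, which is the standard way to bound the number of facets of a polytope close to a ball [1, Lecture 2]. The other is the pigeonhole argument behind the midpoint lemma of Lubin, Zadik and Vielma [7].

## 1.2 Contributions

We prove all four parts of the main result of [5], without invoking any theorem from the papers above.

1. Both upper bounds follow from one unfolding lemma (Theorems 3.1 and 3.3). The thesis reads the recursion backwards to bound the angular error. We observe that this reading also gives containment and the radial bounds. The forward inductions, the sign cases, the quadratic trigonometric computation and the appeal to [3] are then unnecessary.
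2. The exact lower bound for the cone follows because each convex piece covers only a short arc (Theorem 3.2). This also settles the boundary case $\varepsilon=1-\cos(\pi/2^v)$, which the statement in [5] excludes but its proof does not treat.
3. The lower bound for the cosine is proved directly and with an explicit constant (Theorem 3.4). It no longer depends on the cone.

## 1.3 Outline

Chapter 2 fixes notation and proves the unfolding lemma. Sections 3.1 and 3.2 prove the main result. Section 3.3 contains two refinements that the main result does not need. Chapter 4 concludes.

# Chapter 2: Preliminaries

## 2.1 Disjunctive Constraints

Throughout, $v\ge1$ is an integer and

$$N=2^v,\qquad \delta=\frac{\pi}{N},\qquad c=\cos\delta,\qquad \theta_j=\frac{\pi}{2^{j-1}}.$$

Thus $\theta_0=2\pi$, $\theta_v=2\delta$ and $0\le c<1$.

**Definition 2.1** A set is *$v$-disjunctive* if it is a coordinate projection of $\bigcap_{j=1}^v(Q_j^0\cup Q_j^1)$ for some polyhedra $Q_j^0,Q_j^1$.

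Choosing one term in each disjunction writes such a set as a union of $N$ projections of polyhedra, which we call its *pieces*. The pieces are polyhedra, so they are closed and convex.

We also use the nearest point property. A nonempty closed convex set $C\subseteq\mathbb R^2$ has a point $p$ nearest to the origin, and $\langle z,p\rangle\ge|p|^2$ for all $z\in C$.

## 2.2 Folding and Unfolding

We identify $\mathbb R^2$ with $\mathbb C$ and write $w=x_1+ix_2$ and $w_j=\xi_j+i\eta_j$. Define a wedge and a linear form by

$$W=\{\rho e^{i\psi}:\rho\ge0,\ 0\le\psi\le2\delta\},\qquad L(\xi+i\eta)=\xi\cos\delta+\eta\sin\delta .$$

The wedge is given by the inequalities $\eta\ge0$ and $\eta\cos\theta_v\le\xi\sin\theta_v$. In [5] the second is written $\eta\le\xi\tan\theta_v$. The two forms agree for $v\ge3$, and ours also describes the intended wedge for $v=1,2$.

Since $L(\rho e^{i\psi})=\rho\cos(\psi-\delta)$, we have

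$$c|z|\le L(z)\le|z|\qquad\text{for all }z\in W. \tag{2.1}$$

A *chain* is a sequence $(w_j,\mu_j)_{j=0}^v$ in $\mathbb C\times\mathbb R$ that satisfies, for $j=1,\dots,v$,

$$(w_j,\mu_j)=\left(e^{-i\theta_j}w_{j-1},\ \mu_{j-1}-\theta_j\right)\quad\text{or}\quad(w_j,\mu_j)=\left(\overline{e^{-i\theta_j}w_{j-1}},\ \theta_j-\mu_{j-1}\right). \tag{2.2}$$

Each clause consists of three real linear equations.

**Lemma 2.1 (Unfolding)** *Each choice of clauses in (2.2) determines an isometry $g$ of $\mathbb R$ such that the unique chain with these clauses ending at $(\rho e^{i\psi},\mu)$ starts at*

$$(w_0,\mu_0)=\left(\rho e^{ig(\psi)},\ g(\mu)\right).$$

*The union of the $N$ intervals $g([0,2\delta])$ is $[0,2\pi]$. If $w_v\in W$, then $\eta_j\ge0$ for $j=1,\dots,v$.*

**Proof 2.1** At step $j$, the predecessor of $(\rho e^{i\varphi},m)$ is $(\rho e^{i(\theta_j\pm\varphi)},\theta_j\pm m)$, with sign $+$ for the first clause and $-$ for the second. Let $g$ be the composition of the chosen maps $t\mapsto\theta_j\pm t$, applied in the order $j=v,\dots,1$. The two maps at step $j$ send $[0,\theta_j]$ onto the two halves of $[0,\theta_{j-1}]$, which proves the claim about the union. It also shows that if $w_v\in W$, then $w_j$ has an argument in $[0,\theta_j]\subseteq[0,\pi]$ for every $j\ge1$. $\square$

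# Chapter 3: Folding Constructions

## 3.1 Lorentz Cone Constraints

Let $R_v$ be the projection onto $x=(x_1,x_2,x_3)$ of the system [5, (3.3)]:

$$\begin{aligned}
&\text{(a)}\quad w_0=w,\\
&\text{(b)}\quad \xi_j=\operatorname{Re}(e^{-i\theta_j}w_{j-1}),\quad 0\le\eta_j\le\left|\operatorname{Im}(e^{-i\theta_j}w_{j-1})\right|\qquad(j=1,\dots,v),\\
&\text{(c)}\quad w_v\in W,\quad 0\le cx_3\le L(w_v).
\end{aligned}\tag{3.1}$$

The surface relaxation $S_v$ of [5, (3.5)] is obtained by also requiring $L(w_v)\le x_3$ and that each $\eta_j$ in (b) equal its upper bound. Each absolute value is one disjunction, so both sets are $v$-disjunctive and use $O(v)$ variables and constraints.

**Theorem 3.1** ([5, Theorem 3.2], with its surface version)

$$0\le x_3\le|w|\ \Rightarrow\ x\in R_v\ \Rightarrow\ 0\le cx_3\le|w|,$$

$$x_3=|w|\ \Rightarrow\ x\in S_v\ \Rightarrow\ cx_3\le|w|\ \text{ and }\ c|w|\le x_3.$$

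**Proof 3.1** By Lemma 2.1, every $w$ starts a chain with $w_v\in W$, $|w_v|=|w|$ and $\eta_1,\dots,\eta_v\ge0$. This chain satisfies (b) with each $\eta_j$ at its upper bound. The remaining constraints follow from (2.1), which proves both left implications.

For the right implications, (b) gives $|w_j|\le|w_{j-1}|$, so $0\le cx_3\le L(w_v)\le|w_v|\le|w|$. In the case of $S_v$ the modulus is preserved, so also $c|w|=c|w_v|\le L(w_v)\le x_3$. $\square$

The factor $c$ cannot be improved, even by a set that is only required to contain one circle of the cone surface.

**Theorem 3.2** ([5, Theorem 3.3]) *Let $X\subseteq\mathbb R^3$ be $v$-disjunctive and contain the circle $\{|w|=1,\ x_3=1\}$. Then $X$ contains a point with $x_3=1$ and $|w|\le c$. In particular, if $X$ contains the cone complement $\{0\le x_3\le|w|\}$ and meets the cone $\{|w|\le(1-\varepsilon)x_3\}$ only at the origin, then*

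$$\varepsilon>1-\cos\frac{\pi}{2^v}.$$

**Proof 3.2** Slicing the pieces at $x_3=1$ gives $N$ closed convex sets that cover the unit circle. Suppose none contains a point of modulus at most $c$. Take a slice that meets the circle, and let $p$ be its point nearest to the origin, so that $c<|p|\le1$. Every unit vector $z$ in the slice satisfies $\langle z,p\rangle\ge|p|^2$, so its angle with $p$ is at most $\arccos|p|<\pi/N$. Each slice therefore meets the circle within an arc shorter than $2\pi/N$, and $N$ such arcs cannot cover it.

The point we obtain lies in the smaller cone whenever $1-\varepsilon\ge c$, which gives the last claim. $\square$

## 3.2 Helix Constraints

Let $H_v$ be the projection onto $(w,x_3,\alpha)$ of the system

$$\begin{aligned}
&\text{(a)}\quad (w_0,\mu_0)=(w,\alpha),\\
&\text{(b)}\quad \text{the disjunctions (2.2) for } j=1,\dots,v,\\
&\text{(c)}\quad w_v\in W,\quad cx_3\le L(w_v)\le x_3,\quad 0\le\mu_v\le2\delta.
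\end{aligned}\tag{3.2}$$

This is [5, (3.6)], and it again has size $O(v)$. The coefficient $c$ is misprinted there as $\cos\theta_v$, but appears correctly in the MILP version [5, (3.7)].

**Theorem 3.3** ([5, Theorem 3.5]) *The set $H_v$ contains $(x_3e^{i\alpha},x_3,\alpha)$ for all $x_3\ge0$ and $\alpha\in[0,2\pi]$. Every point of $H_v$ has $w=|w|e^{i\varphi}$ for some $\varphi\in[0,2\pi]$, with*

$$|\varphi-\alpha|\le\frac{\pi}{2^{v-1}},\qquad cx_3\le|w|,\qquad c|w|\le x_3.$$

**Proof 3.3** Use Lemma 2.1 to write $\alpha=g(t)$ with $t\in[0,2\delta]$. The corresponding chain ending at $(x_3e^{it},t)$ starts at $(x_3e^{i\alpha},\alpha)$, and it satisfies (c) by (2.1).

Conversely, a feasible chain ends at some $(\rho e^{i\psi},\mu)$ with $\rho\ge0$ and $\psi,\mu\in[0,2\delta]$. Hence $w=\rho e^{ig(\psi)}$ and $\alpha=g(\mu)$. For $\varphi=g(\psi)\in[0,2\pi]$ we get $|\varphi-\alpha|=|\psi-\mu|\le2\delta$. The bounds on $|w|=\rho$ follow from (c) and (2.1). $\square$

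### 3.2.1 Cosine constraints

For $x_3=1$ and $v\ge2$, Theorem 3.3 gives

$$|x_1-\cos\alpha|\le|w-e^{i\alpha}|\le(c^{-1}-1)+2\delta=O(2^{-v}).$$

So $O(\log(1/\varepsilon))$ variables and constraints suffice to relax the cosine with error $\varepsilon$. This order is also necessary.

**Theorem 3.4** ([5, Theorem 3.6], with an explicit constant) *Let $X\subseteq\mathbb R^2$ be $v$-disjunctive and contain $\{(\cos\alpha,\alpha):\alpha\in[0,2\pi]\}$. If $|x_1-\cos\alpha|\le\varepsilon$ for all $(x_1,\alpha)\in X$, then*

$$\varepsilon\ge4^{-v-1},\qquad\text{and hence}\qquad v\ge\frac{-\log\varepsilon}{\log16}.$$

**Proof 3.4** Divide $[2\pi/3,4\pi/3]$ into $N$ equal intervals. Two of the $N+1$ endpoints, say $m-h$ and $m+h$, give points of the graph in the same piece. Here $|\cos m|\ge\frac12$ and $\frac{\pi}{3N}\le h\le\frac\pi3$. The midpoint $(\cos m\cos h,\ m)$ of these two points lies in $X$, so

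$$\varepsilon\ge|\cos m|(1-\cos h)\ge\sin^2\frac h2\ge\sin^2\frac{\pi}{6N}\ge\left(\frac1N\sin\frac\pi6\right)^2=4^{-v-1}.$$

The last inequality holds because the sine is concave on $[0,\pi/6]$. Finally, $4^{-v-1}\ge16^{-v}$ since $v\ge1$. $\square$

The conclusion also holds with no disjunctions, since a convex $X$ contains $(1,\pi)$ and so has $\varepsilon\ge2$. This completes the proof of the main result of [5].

## 3.3 Two Refinements

### 3.3.1 The optimal order for the cosine

The thesis proposes the cuts

$$\frac{\sin\theta_v}{\theta_v}\,\mu_v\le\eta_v\le\mu_v, \tag{3.3}$$

and gives numerical evidence that they lower the error to $O(4^{-v})$. Its last chapter asks whether this order is the best possible. Theorem 3.4 shows that no better order is possible for the cosine, and the next result proves that the cuts attain it.

**Proposition 3.5** *Let $v\ge2$ and $x_3=1$. After adding (3.3) to (3.2), every point $(e^{i\alpha},1,\alpha)$ with $\alpha\in[0,2\pi]$ remains feasible, and every feasible point satisfies $|w-e^{i\alpha}|\le3\pi^2\,4^{-v}$.*

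**Proof 3.5** By concavity, $\sin\mu_v$ lies between the two bounds in (3.3). The chains constructed in Proof 3.3 therefore remain feasible.

For any feasible chain, put $d=w_v-e^{i\mu_v}$. Since $g$ is an isometry, Lemma 2.1 gives $|w-e^{i\alpha}|=|d|$. Both $\eta_v$ and $\sin\mu_v$ lie between the bounds in (3.3), and both $L(w_v)$ and $L(e^{i\mu_v})$ lie in $[c,1]$. Hence

$$|\operatorname{Im}d|\le2\delta-\sin2\delta\le\tfrac43\delta^3,\qquad|L(d)|\le1-c\le\tfrac12\delta^2.$$

Now $\operatorname{Re}d=L(d)/c-\tan\delta\cdot\operatorname{Im}d$ and $\delta\le\pi/4$, so

$$|d|\le\sqrt2\,|L(d)|+2\,|\operatorname{Im}d|\le\left(\tfrac1{\sqrt2}+\tfrac{2\pi}3\right)\delta^2\le3\delta^2.\qquad\square$$

### 3.3.2 General integer variables

The lower bounds persist when the disjunctions are replaced by unbounded integer variables, although the extremal point need no longer be attained. The proof combines the parity argument of [7] with a shortened form of the circle argument in [5].

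**Proposition 3.6** *Let $X$ be a coordinate projection of $M\cap(\mathbb R^n\times\mathbb Z^v)$, where $M$ is convex. Theorem 3.4 holds for such sets $X\subseteq\mathbb R^2$. If instead $X\subseteq\mathbb R^3$ contains the circle $\{|w|=1,\ x_3=1\}$, then $\inf\{|w|:(w,1)\in X\}\le c$.*

**Proof 3.6** For $z\in\{0,1\}^v$, let $X_z$ consist of the points of $X$ that have a lift whose integer coordinates are congruent to $z$ modulo 2. These $N$ sets cover $X$, and the midpoint of two points of one $X_z$ lies in $X$. Proof 3.4 uses nothing else about the pieces.

For the circle, let $A_z$ be the closure of $\{w:|w|=1,\ (w,1)\in X_z\}$. Since the circle is connected, either one $A_z$ is the whole circle or some point lies in two of them. In either case, some $N$ equally spaced points on the circle include two from the same $A_z$. In the second case this follows by including the shared point, which gives at least $N+1$ incidences with $N$ sets. The midpoint of these two points has modulus at most $c$, and it is a limit of points $w$ with $(w,1)\in X$. $\square$

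# Chapter 4: Conclusions and Future Work

The main result of [5] rests on three observations. Unfolding applies the same isometry to the polar angle and to the angle variable. A closed convex set that avoids the closed disc of radius $\cos(\pi/N)$ covers less than a fraction $1/N$ of the unit circle. Among $N+1$ points of a curve covered by $N$ convex pieces, two span a chord that lies in one piece.

For the cosine on $[0,2\pi]$ and $v\ge2$ disjunctions, we have placed the least error between $\frac14\,4^{-v}$ and $3\pi^2\,4^{-v}$. We have not optimized either constant. It would be interesting to know whether the best constant can be reached with only $O(v)$ variables and constraints, as it is for the cone.
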